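# A Universal Change of Variables for the Multivariable Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Newton method of Burachik, Caldwell and Kaya applies the Newton iteration to $f\circ s^{-1}$, and leaves open how $s$ should be matched to the system $f$. We show that, as far as convergence is concerned, one choice can be made in advance. For every $n\ge2$ we construct a single homeomorphism $s$ of $\mathbb R^n$, arbitrarily close to the identity, with the following property. For almost every polynomial map of any degree that has a real zero, the method converges quadratically to a zero from almost every starting point. The iteration uses no damping, tests or restarts. The construction also covers complex polynomial systems and a large class of analytic systems. The function $s$ is differentiable almost everywhere, and we prove that no $s$ with an invertible derivative throughout an open set has the same property.

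**Key words:** Newton's method; nonlinear systems of equations; polynomial equations; global convergence; change of variables.

## 1 Introduction

Given a smooth map $f:\mathbb R^n\to\mathbb R^n$, the standard way to solve
$$f(x)=0,\qquad x\in\mathbb R^n,\tag{1}$$
is Newton's method; see [4, 5]. It converges quadratically once an iterate is near a nonsingular solution. From other starting points it can fail in a way that survives perturbation: for $x^3-2x+2$, the points $0$ and $1$ form an attracting cycle. Line searches and the Levenberg–Marquardt method prevent cycling, but they can stop at a local minimizer of $\|f\|$ that does not solve (1).

Burachik, Caldwell and Kaya [2], extending the univariate work [3], proposed to keep the full Newton step and change the variables instead. For an invertible *generalizing function* $s$, their iteration is
$$x^{k+1}=s^{-1}\Big(s(x^k)-J_s(x^k)[J_f(x^k)]^{-1}f(x^k)\Big).\tag{2}$$
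They prove local quadratic convergence (see also Manton [9]), and their experiments show that the share of successful starting points depends strongly on $s$. They leave open how to choose $s$ systematically, and how to guarantee global convergence.

These problems are related to Smale's question [13] of whether a purely iterative method can be *generally convergent*, that is, converge for almost all polynomials and starting points. For complex polynomials of degree at least four, McMullen [10] proved that no complex rational iteration in one variable does so. Shub and Smale [12] found a method that does, using complex conjugation. The Weierstrass and Ehrlich–Aberth methods are now known to fail on open sets [11, 6].

Another remedy is to draw new random numbers at every step, as in [8]. Sumi [14] proved almost sure convergence of a randomly relaxed Newton method for complex polynomials in one variable. Huynh and Engquist [7] obtained almost sure, eventually quadratic, convergence of a randomized Newton method in nonconvex optimization.

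In the present paper we prove that, for $n\ge2$, **one function $s$ makes (2) converge quadratically from almost every starting point, for almost every solvable polynomial map of every degree** (Theorem 4.2). Thus the unmodified Newton method is generally convergent in suitable fixed coordinates. We use this term in the sense of measure, and do not claim that the set of successful pairs $(f,x^0)$ is open. The function $s$ depends on no information about $f$ or its zeros. It is drawn once from a probability distribution, after which the iteration is deterministic.

The idea is as follows. At each of a sequence of scales $r$, the map $s^{-1}$ contains rare small patches, which we call *kicks*. An iterate that lands in a kick has a chance of being sent close to a solution. The kicks cannot be kept away from the solutions, since these are unknown. However, a quadratically convergent sequence visits only $O(\log\log(1/r))$ cells of a grid of mesh $r$. A $\mathcal C^2$ perturbation forces an unsuccessful sequence to visit a power of $\log(1/r)$ cells. We choose the density of kicks so that unsuccessful sequences meet many of them and successful ones meet none. Passing to the limit over rapidly decreasing scales is in the spirit of Anosov and Katok [1].

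Section 2 contains the definitions and assumptions. We construct $s$ in Section 3 and prove convergence in Section 4. Section 5 shows that a universal $s$ cannot be smooth, and Section 6 discusses the scope of the results.

## 2 Preliminaries

Throughout, $n\ge2$. We write $\|\cdot\|$ for the Euclidean and operator norms, $B(x,r)$ and $B[x,r]$ for open and closed balls, and $|E|$ for Lebesgue measure. Jacobians are Fréchet derivatives. Where $J_f(x)$ is invertible, the *Newton step* is
$$v(x):=-[J_f(x)]^{-1}f(x).$$

**Definition 2.1.** Let $s$ be a homeomorphism of $\mathbb R^n$. The method (2) *succeeds from $x^0$* if $J_s(x^k)$ and $J_f(x^k)$ exist and are invertible for every $k\ge0$, and $(x^k)$ converges to a zero $x^*$ of $f$ with $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2)$.

**Remark 2.1.** Put $\phi:=s^{-1}$ and $y^k:=s(x^k)$. Since $s$ is a homeomorphism, it has an invertible derivative at $x^k$ exactly when $\phi$ has one at $y^k$. Then (2) reads
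$$y^{k+1}=y^k+[J_\phi(y^k)]^{-1}v(\phi(y^k)),\tag{3}$$
which is Newton's method for $f\circ\phi$ [2, Lemma 3.1].

### 2.1 Main Assumptions

- **(A1)** $f$ is real analytic on $\mathbb R^n$, its zero set $Z$ is nonempty, and $J_f$ is invertible on $Z$.
- **(A2)** There are $d\ge1$, $t_0>0$ and an analytic map $g$ on $S^{n-1}\times(-t_0,t_0)$ such that $f(x)=\|x\|^d g(x/\|x\|,1/\|x\|)$ for large $\|x\|$. The *leading part* $f_\infty(x):=\|x\|^dg(x/\|x\|,0)$ has no zero in $\mathbb R^n\setminus\{0\}$, and $\det J_{f_\infty}\not\equiv0$.

**Remark 2.2.** Let $\mathcal P_d$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^n$ of degree at most $d$. Almost every $f\in\mathcal P_d$ with a real zero satisfies (A1)–(A2). Indeed, $f_\infty$ is the homogeneous part of degree $d$. Its resultant and Jacobian determinant are nonzero outside a proper algebraic set of coefficients, as the example $(x_1^d,\dots,x_n^d)$ shows. Sard's theorem, applied to the constant term, gives (A1).

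If $n=2m$, the same argument and Bézout's theorem show that almost every complex polynomial map $\mathbb C^m\to\mathbb C^m$ of degree at most $d$ satisfies (A1)–(A2).

**Remark 2.3.** Assumption (A2) can be arranged whenever a search ball is given. Let $f$ satisfy (A1) and have a zero in $B(0,\varrho)$. Put
$$\tilde f(x):=\langle x\rangle\, f(\varrho x/\langle x\rangle),\qquad \langle x\rangle:=(1+\|x\|^2)^{1/2}.$$
Then $\tilde f$ satisfies (A1), and its zeros correspond to those of $f$ in $B(0,\varrho)$. It has the form in (A2), with $d=1$ and $\tilde f_\infty(x)=\|x\|f(\varrho x/\|x\|)$. At a unit vector $\theta$,
$$\det J_{\tilde f_\infty}(\theta)=\varrho^{n-1}\,\theta^T\operatorname{adj}J_f(\varrho\theta)\,f(\varrho\theta).$$
The analytic function $x^T\operatorname{adj}J_f(x)f(x)$ is not identically zero, because $v(x)=x^*-x+O(\|x-x^*\|^2)$ near $x^*\in Z$. Also $Z$ is countable. Hence $\tilde f$ satisfies (A2) for almost every such $\varrho$.

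For $f$ satisfying (A1)–(A2), define
$$\Delta(x):=\frac{|\det J_f(x)|}{(1+\|x\|)^{n(d-1)}},\qquad e(x):=v(x)+\frac xd .$$

**Lemma 2.1.** *The set $Z$ is finite, and there are $c,C>0$ and $\gamma\in(0,1)$ such that the following hold.*

*(a) The map $f$ and its first two derivatives are bounded by $C(1+\|x\|)^d$.*

*(b) If $\Delta(x)\ne0$, then $\|v(x)\|\ge c\min\{1,\operatorname{dist}(x,Z)\}(1+\|x\|)$ and $\|e(x)\|\le C/\Delta(x)$.*

*(c) For all $\rho\ge1$ and $\eta>0$,*
$$|\{x\in B[0,\rho]:\Delta(x)<\eta\}|\le C\rho^n\eta^{2\gamma},\qquad \int_{B[0,\rho]}\|e(x)\|^\gamma dx\le C\rho^n.$$

*Proof.* By (A2), (a) holds and $\|f(x)\|\ge c\|x\|^d$ for large $\|x\|$. The zeros are isolated, so $Z$ is finite. For large $x=\theta/t$ with $\|\theta\|=1$, differentiation gives
$$J_f(x)=\|x\|^{d-1}M(\theta,t),\qquad J_f(x)x=d\,f(x)-\|x\|^{d-1}\partial_tg(\theta,t),$$
where $M$ is analytic and $M(\theta,0)=J_{f_\infty}(\theta)$. Thus $e=-M^{-1}\partial_tg/d$ for large $\|x\|$. Part (b) now follows from Cramer's rule, (A1), and $\|v\|\ge\|f\|/\|J_f\|$.

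By the Weierstrass preparation theorem, a nonzero analytic germ is, in suitable coordinates, a nonvanishing function times a monic polynomial in one coordinate. A monic polynomial of degree $m\ge1$ has modulus below $\eta$ on a set of length at most $2m\eta^{1/m}$.

Apply these facts to $\det J_f$ on a large closed ball, and to $\det M$ near $S^{n-1}\times\{0\}$. In the second case the distinguished coordinate can be taken along the sphere, since the sphere is connected and $\det M(\cdot,0)\not\equiv0$. Compactness and integration in polar coordinates give the first estimate in (c). The second follows from the first and (b). ∎

## 3 Construction of the Generalizing Function

Nothing in this section depends on $f$. Fix $\varepsilon\in(0,1]$ and a smooth function $\beta$, compactly supported in $B(0,2n)$ and equal to $1$ on $B(0,n)$. We shall take $s^{-1}=\psi\circ\kappa$, where $\kappa$ carries the kicks and $\psi$ is the $\mathcal C^2$ perturbation.

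### 3.1 The kicks

**Lemma 3.1.** *For each $K\ge1$ there is a finite set $\mathcal H$ of smooth diffeomorphisms of $\mathbb R^n$, each the identity outside a compact subset of $B(0,2n)$, with the following property. If $\|\xi\|\le n/2$ and $\|w\|,\|w'\|\in[4^{-K},4^K]$, then some $H\in\mathcal H$ satisfies $\|[J_H(\xi)]^{-1}w-w'\|<4^{-K}$.*

*Proof.* Since $n\ge2$, there is a matrix $M$, the sum of a scalar matrix and a skew-symmetric one, with $\exp(M)w'=w$. The time-one map $H$ of the vector field $\beta(u)M(u-\xi)$ has $J_H(\xi)=\exp(M)$. This $H$ serves all triples near $(\xi,w,w')$, and the set of triples is compact. ∎

Let $T_0$ be a large integer and $\kappa_0:=\mathrm{id}$. Suppose that $\kappa_{i-1}$ is a random, compactly supported, smooth diffeomorphism taking finitely many values. *Stage $i$* consists of the following steps.

1. Put $R_i:=10i$. Choose $K_i\ge R_i$ bounding the first and second derivatives of all values of $\kappa_{i-1}$ and $\kappa_{i-1}^{-1}$. Let $\mathcal H_i$ be given by Lemma 3.1 for $K_i$.
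2. Choose an integer $\Lambda_i$ larger than $T_{i-1}$, $\#\mathcal H_i$, and $K_i\operatorname{Lip}(H^{\pm1})$ for all $H\in\mathcal H_i$. Put
$$T_i:=2^{\Lambda_i},\qquad r_i:=2^{-T_i^4}.$$
3. Call the points of $r_i\mathbb Z^n\cap B[0,R_i+nr_i]$ *sites*. Label them independently of each other and of the earlier stages. With probability $1/T_i$ a site is *marked* and carries a uniformly chosen $H\in\mathcal H_i$. Otherwise it is unmarked.
4. For each marked site $p$ with no other marked site within distance $4nr_i$, put
$$h_i(y):=p+r_iH((y-p)/r_i),\qquad y\in B(p,2nr_i).$$
Put $h_i(y):=y$ elsewhere, and $\kappa_i:=\kappa_{i-1}\circ h_i$.

The label of a site influences $h_i$ only within distance $6nr_i$ of that site. The maps $\kappa_i^{\pm1}$ are $\Lambda_i$-Lipschitz and equal the identity outside $B(0,R_i+3nr_i)$. Moreover,
$$\sup\|\kappa_i-\kappa_{i-1}\|\le4nK_ir_i,\qquad \sup\|\kappa_i^{-1}-\kappa_{i-1}^{-1}\|\le4nr_i .$$
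Take $T_0$ so large that $\sum_i4nK_ir_i\le\varepsilon/2$ and $2n2^{-T_0}<1$. Then $\kappa_i$ and $\kappa_i^{-1}$ converge uniformly to a homeomorphism $\kappa$ and its inverse.

### 3.2 The perturbation

For $j\ge1$ and $m\in\mathbb Z^n$, let $b_{j,m}\in\mathbb R^n$ and $Q_{j,m}\in\mathbb R^{n\times n}$ have entries uniform in $[-1,1]$. All these entries are independent of each other and of the labels. Define
$$\psi(u):=u+\sum_{j,m}a_{j,m}2^{-j}\beta(2^ju-m)\big[b_{j,m}+Q_{j,m}(2^ju-m)\big].\tag{4}$$
We call each summand a *bump*, of level $j$ and centre $2^{-j}m$. A bump is *strong* if, for some $i\ge1$,
$$j=T_i^3\quad\text{and}\quad \big|\|2^{-j}m\|-R_i\big|\le6.$$
We set $a_{j,m}:=\varepsilon_0$ for strong bumps, and $a_{j,m}:=\varepsilon_0j^{-2}2^{-j}$ for all others.

Every point meets a bounded number of bumps of each level, and meets strong bumps of at most two levels. Hence (4) converges locally in $\mathcal C^2$. For a small fixed $\varepsilon_0>0$ and all values of the coefficients,
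$$\|\psi-\mathrm{id}\|\le\frac\varepsilon2,\qquad \|J_\psi-I\|\le\frac14,\qquad \sup_{B[0,R_i+3]}\|D^2\psi\|\le C2^{T_i^3}.\tag{5}$$
In particular, $\psi$ is a $\mathcal C^2$ diffeomorphism.

**Definition 3.1.** Put $\phi_i:=\psi\circ\kappa_i$, $\phi:=\psi\circ\kappa$ and $s:=\phi^{-1}$. Each of these maps moves points by at most $\varepsilon$.

## 4 Global Convergence of the Generalized Newton Method

Fix $f$ satisfying (A1)–(A2), and fix $y^0\in\mathbb R^n$. We first study (3) with $\phi_i$ in place of $\phi$, and then pass to the limit.

### 4.1 The iteration at a finite stage

In this subsection $i$ is sufficiently large, and $o(1)$ refers to $i\to\infty$. Constants $c,C$ depend neither on $i$ nor on the random data. We omit the index $i$ from $R,K,\Lambda,T,r$, and repeatedly use
$$R\le K\le\Lambda=\log_2T.$$

Let $(y^k)$ be the Newton sequence of $f\circ\phi_i$. Put $u^k:=\kappa_i(y^k)$ and $x^k:=\psi(u^k)$. Define also
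$$\delta:=K^{-5},\qquad \eta:=2^{-T^3},\qquad \mathcal Z:=\phi_{i-1}^{-1}(Z),\qquad w(y):=[J_{\phi_{i-1}}(y)]^{-1}v(\phi_{i-1}(y)).$$

The set $\mathcal Z$ lies in a fixed ball. For $z\in\mathcal Z$ and $F:=f\circ\phi_{i-1}$, we have $\|[J_F(z)]^{-1}\|\le CK$, and $J_F$ is $CK^2$-Lipschitz on $B[z,1]$. Thus $\|[J_F]^{-1}\|\le CK$ on $B[z,\delta]$, and Taylor's formula gives
$$\|y+w(y)-z\|\le K^4\|y-z\|^2\qquad\text{for }y\in B[z,\delta].\tag{6}$$
Our aim is to show that the sequence reaches one of these balls.

**Definition 4.1.** Step $k$ is *inner* if $\|y^k\|\le R+1/T$, and *outer* otherwise. Let $\nu_k$ be the number of inner steps before step $k$, and put $\sigma_k:=T^{-20(\nu_k+1)}$. Step $k$ is

- *kicked* if $B(y^k,2nr)$ contains a marked site of stage $i$;
- *free* if it is not kicked and $\|y^k\|>R$;
- *separated* if $\|y^k-y^l\|\ge\sigma_k$ for all $l<k$;
- *live* if every step $l<k$ is live and has $\Delta(x^l)\ge\eta$, step $k$ is separated, and
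$$k<T^6,\qquad \nu_k<T^2,\qquad \operatorname{dist}(y^k,\mathcal Z)>\delta.$$

Let $\tau\le T^6$ be the first step that is not live.

Outer steps are free. At a free step, $\kappa_i$ is the identity near $y^k$. For $k\le\tau$ we have $\nu_k\le T^2$, so
$$2^{-o(T^3)}\le\sigma_k\le T^{-20}.\tag{7}$$
In particular, $\sigma_k$ is much larger than $\eta$ and $r$.

At a live step, $\operatorname{dist}(x^k,Z)\ge(\delta-4nr)/(2K)$. By Lemma 2.1(b), whenever $v(x^k)$ is defined,
$$\|v(x^k)\|\ge K^{-7}(1+\|y^k\|),\qquad\text{and}\qquad \|v(x^k)\|\ge c\|y^k\|\ \text{ if }\|y^k\|>R.\tag{8}$$

The next lemma says that each live step meets a bump that has not influenced the earlier steps.

**Lemma 4.1.** *Fix $k$. The event that step $k$ is live splits into countably many pieces, each associated with one bump and determined by the random data other than that bump's coefficients. On such a piece, condition on these other data, and let $\psi^\circ$ be $\psi$ with the bump deleted. Then the following hold.*

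*(a) The points $y^0,\dots,y^k$ are fixed. Almost surely $y^{k+1}$ is defined and $x^{k+1}=\psi^\circ(\kappa_i(y^{k+1}))$.*

*(b) The law of $y^{k+1}$ is bounded by an average, over numbers $V\ge K^{-7}(1+\|y^k\|)$, of the measures with constant density $C\big(\Lambda T^6/(\sigma_kV)\big)^n$ on $B[y^k,2\Lambda V]$.*

*(c) If step $k$ is free, this law is bounded by an average, over numbers $V\ge c\|y^k\|$, of the measures with constant density $CV^{-n}$ on $B[y^k,2V]$.*

*Proof.* By a fixed rule, select a bump $(j,m)$ with $\|2^ju^k-m\|\le n/2$, as follows. If $\|y^k\|>R$, then $\|u^k\|$ is within $5$ of some $R_l$ with $l\ge i$, and we take a strong bump of level $T_l^3$. Otherwise we take the least $j$ with $2^{-j}\le\sigma_k/T$, so that $j\le CT^2\log T$. In both cases,
$$2^{-j}\le\sigma_k/T,\qquad a:=a_{j,m}\ge\sigma_kT^{-6}.$$

The support $U$ of this bump has diameter at most $4n\sigma_k/T$. The points $u^0,\dots,u^{k-1}$ are at distance at least $\sigma_k/\Lambda$ from $u^k$, and $\psi^{-1}(Z)$ is at distance at least $(\delta-4nr)/K$ from $u^k$. All these points therefore lie outside $U$.

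Consequently, changing the coefficients $(b,Q)$ of this bump changes none of $\mathcal Z$, $y^0,\dots,y^k$ and $x^0,\dots,x^{k-1}$. So the event that step $k$ is live and selects $(j,m)$ is determined by the other data. Given those data, $(b,Q)$ is still uniformly distributed.

Put $b':=b+Q(2^ju^k-m)$. Since $\beta=1$ on $B(0,n)$,
$$x^k=\psi^\circ(u^k)+a2^{-j}b',\qquad y^{k+1}=y^k+[J_{\kappa_i}(y^k)]^{-1}A\,v(x^k),$$
where $A:=[J_{\psi^\circ}(u^k)+aQ]^{-1}$. The point $x^k$ has a density, so $\Delta(x^k)\ne0$ almost surely. By (8), $\|u^{k+1}-u^k\|\ge K^{-7}/(2\Lambda^2)$. Thus $u^{k+1}\notin U$, which proves (a).

The map $(b,Q)\mapsto(b',Q)$ preserves volume, and $\|b'\|\le C$. Hence the law of $(b',Q)$ is at most $C$ times the law under which $b'$ and $Q$ are independent and uniform on their respective ranges.

Under the latter law, fix $b'$. This fixes $x^k$ and $V:=\|v(x^k)\|$, which satisfies (8). By (5), matrix inversion is bi-Lipschitz on the matrices involved. So $A$ has density at most $Ca^{-n^2}$ on a set of diameter at most $Ca$.

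The linear map $A\mapsto Av(x^k)/V$ is, up to an isometry, an orthogonal projection onto $n$ dimensions. Therefore $Av(x^k)$ has density at most $C(aV)^{-n}$, and its norm is at most $2V$. Since $\kappa_i^{\pm1}$ are $\Lambda$-Lipschitz, (b) follows. At a free step, $a=\varepsilon_0$ and $J_{\kappa_i}(y^k)=I$, which gives (c). ∎

**Lemma 4.2.** *With probability $1-o(1)$, every step $k\le\tau$ is separated and has $\Delta(x^k)\ge\eta$.*

*Proof.* A bump of level one gives $x^0$ a density bounded by $C$. Hence $\mathbb P(\Delta(x^0)<\eta)=o(1)$ by Lemma 2.1(c).

Let step $k$ be live, and condition as in Lemma 4.1. If the step is inner, the density of $y^{k+1}$ is at most $(T^7/\sigma_k)^n$, and $\sigma_{k+1}=T^{-20}\sigma_k$. If it is outer, the density is at most $C$, and $\sigma_{k+1}\le T^{-20}$. In either case, step $k+1$ fails to be separated with probability at most
$$CT^6T^{-13n}\le CT^{-20}.$$

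Next, $\psi^\circ\circ\kappa_i$ has a $2\Lambda$-Lipschitz inverse and maps the ball in Lemma 4.1(b) into $B[0,\Lambda^8V]$. By Lemma 2.1(c) and (7), the probability that $\Delta(x^{k+1})<\eta$ is at most
$$(T^7/\sigma_k)^n\eta^{2\gamma}\le T^{-20}.$$
Summing over $k<T^6$ completes the proof. ∎

Call a live step *good* if $\|y^k\|\le R$ and the point $\tilde x:=\phi_{i-1}(y^k)$ satisfies $\Delta(\tilde x)\ge\eta$ and $\|v(\tilde x)\|\le2^K$.

**Lemma 4.3.** *The expected number of kicked live steps is at most $CT$. The expected number of good steps is at most $2T\Lambda$.*

*Proof.* Let step $k$ be live, and let $p$ be the point of $r\mathbb Z^n$ nearest to $y^k$, with ties broken by a fixed rule. The labels within distance $4nr$ of $p$ influence $h_i$ only within $10nr$ of $p$. By separation and (7), changing them affects neither $y^0,\dots,y^k$ nor whether step $k$ is live or good. We may therefore condition on all the other data, and these labels keep their original law.

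It follows that a live inner step is kicked with conditional probability at most $C/T$. There are at most $T^2$ live inner steps, which proves the first claim.

Now let step $k$ be good, and fix $z\in\mathcal Z$. By Lemma 2.1(b),
$$K^{-9}\le\|w(y^k)\|\le2K2^K,\qquad \delta<\|z-y^k\|\le2R.$$
Put $\xi:=(y^k-p)/r$. Lemma 3.1 provides $H\in\mathcal H_i$ with
$$\|[J_H(\xi)]^{-1}w(y^k)-(z-y^k)\|<4^{-K}.$$
With conditional probability at least $1/(2T\Lambda)$, the site $p$ carries $H$ and no other site within $4nr$ of $p$ is marked. In that case
$$y^{k+1}=y^k+[J_H(\xi)]^{-1}w(h_i(y^k)).$$

By Lemma 2.1(a), $|\det J_f|\ge\eta/2$ on $\phi_{i-1}(B[y^k,4nr])$. Together with (5), this shows that $w$ is $2^{CT^3}$-Lipschitz on $B[y^k,4nr]$. Since $r=2^{-T^4}$,
$$\|y^{k+1}-z\|\le4^{-K}+4nr\Lambda2^{CT^3}<\delta,$$
and so $\tau=k+1$. We have shown that
$$\mathbb P(\text{step }k\text{ is good})\le2T\Lambda\,\mathbb P(\tau=k+1).$$
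Summing over $k$ proves the second claim. ∎

Let $N_{\rm in}$ and $N_{\rm out}$ be the numbers of live inner and live outer steps. Thus $\nu_\tau=N_{\rm in}$ and $\tau=N_{\rm in}+N_{\rm out}$.

**Lemma 4.4.** *We have $\mathbb EN_{\rm out}\le CT^5$ and $\mathbb EN_{\rm in}\le CT\Lambda$.*

*Proof.* An *excursion* is a maximal run of consecutive live outer steps. Step $0$ is inner, so there are at most $N_{\rm in}\le T^2$ excursions. At an outer step,
$$y^{k+1}=y^k+A\big(e(x^k)-x^k/d\big),$$
where $\|A-I\|\le1/3$ and $\|x^k-y^k\|\le1$. Hence
$$\|y^{k+1}\|\le\Big(1-\frac1{2d}\Big)\|y^k\|+2\|e(x^k)\|.\tag{9}$$

*The outer steps.* Consider an excursion $k_0,\dots,k_1$ with $k_1>k_0$. Since $\Delta\ge\eta$ at $x^{k_0-1}$ and $x^{k_0}$, Lemma 2.1(b) gives $\log\|y^{k_0+1}\|\le CT^3$. For $k_0<k<k_1$, (9) and the inequality $\log(1+t)\le t^\gamma/\gamma$ give
$$\log\|y^{k+1}\|\le\log\|y^k\|-\frac1{2d}+CR^{-\gamma}\|e(x^k)\|^\gamma.$$
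As $\log\|y^{k_1}\|>0$, the length of the excursion is at most
$$CT^3+CR^{-\gamma}\sum_{k_0<k<k_1}\|e(x^k)\|^\gamma.$$

Suppose that step $k-1$ is live and outer. By Lemma 4.1(a),(c) and Lemma 2.1(c), the conditional expectation of $\|e(x^k)\|^\gamma\mathbf 1_{\{k\text{ outer}\}}$ is at most $C$. Summing over the excursions yields
$$\mathbb EN_{\rm out}\le CT^5+CR^{-\gamma}\mathbb EN_{\rm out}.$$
Since $N_{\rm out}\le T^6$ and $R\to\infty$, the first claim follows.

*An auxiliary sum.* Let $\Theta$ be the sum of $\|y^k\|^{-n}$ over the live outer steps. Put
$$D:=\{x:\|x\|\ge R-1,\ \|e(x)\|>\|x\|/(10d)\}.$$
Applying Lemma 2.1(c) and Markov's inequality on dyadic shells, we obtain
$$\int_D\|x\|^{-n}dx\le CR^{-\gamma}.$$

At an outer step with $x^k\notin D$, (9) gives $\|y^{k+1}\|\le(1-\frac1{4d})\|y^k\|$. Cut each excursion after every step with $x^k\in D$. By summing a geometric series, each resulting piece contributes to $\Theta$ at most $C$ times its last term.

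Those last terms that begin or end an excursion sum to at most $2N_{\rm in}$. Each remaining one has $x^k\in D$ and a live outer predecessor. By Lemma 4.1(a),(c), their expected sum is at most $C\,\mathbb E\Theta\int_D\|x\|^{-n}dx$. Therefore $\mathbb E\Theta\le C\,\mathbb EN_{\rm in}+CR^{-\gamma}\mathbb E\Theta$, and so
$$\mathbb E\Theta\le C\,\mathbb EN_{\rm in}.\tag{10}$$

*The inner steps.* Apart from step $\tau-1$, every live inner step is kicked, or good, or an unkicked step of one of two types:

- (i) $\|y^k\|\le R$ and $\|v(x^k)\|>2^K$;
- (ii) $R<\|y^k\|\le R+1/T$.

A step of type (i) has length at least $2^K/(2K)>3R$, so the next step is outer. A step of type (ii) is free. Hence the predecessor of a step $k\ge1$ of type (i) or (ii) is kicked, good or free.

Let step $k-1$ be live and free, and condition as in Lemma 4.1. For step $k$ to be of type (i) or (ii), $y^k$ must lie in the shell in (ii), or in the preimage under $\psi^\circ\circ\kappa_{i-1}$ of
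$$\{x\in B[0,R+1]:\|e(x)\|>2^{K-1}\}.$$
By Lemma 2.1(c), these two sets have total measure at most
$$CR^{n-1}/T+C(KR)^n2^{-\gamma K}=o(1).$$
The density of $y^k$ is at most $C\|y^{k-1}\|^{-n}$. Using Lemma 4.3 for the kicked and good steps and their successors, we get
$$\mathbb EN_{\rm in}\le2+2(CT+2T\Lambda)+o(1)\,(\mathbb EN_{\rm in}+\mathbb E\Theta).$$
The second claim follows from (10). ∎

**Proposition 4.1.** *With probability $1-o(1)$, the Newton sequence of $f\circ\phi_i$ from $y^0$ is well defined and converges quadratically to a zero $z$ of $f\circ\phi_i$, with*
$$\|y^{T^6+q}-z\|\le2^{-2^q}\qquad\text{for all }q\ge0.\tag{11}$$

*Proof.* By Lemma 4.4 and Markov's inequality, $\tau<T^6$ and $\nu_\tau<T^2$ with probability $1-o(1)$. In view of Lemma 4.2, only one reason remains for step $\tau$ not to be live. Thus, with probability $1-o(1)$, step $\tau$ is separated and $\|y^\tau-z\|\le\delta$ for some $z\in\mathcal Z$.

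On this event, put $\hat y^0:=y^\tau$ and $\hat y^{q+1}:=\hat y^q+w(\hat y^q)$. By (6),
$$\|\hat y^q-z\|\le K^{-4-2^q}.$$
The set $\Gamma_0:=\{z,\hat y^0,\hat y^1,\dots\}$ is at distance at least $\min\{\sigma_\tau,\delta/2\}$ from $y^0,\dots,y^{\tau-1}$. Let $S$ be the set of sites within $2nr$ of $\Gamma_0$. Since $\|\hat y^q-z\|\le r$ once $2^q\ge T^4$, we have $\#S\le C\log T$.

Changing the labels in $S$ changes none of $\tau$, $y^0,\dots,y^\tau$ and $S$. Conditioning as in Lemma 4.3, we see that $S$ contains a marked site with probability at most $C(\log T)/T$. If it contains none, then $\phi_i=\phi_{i-1}$ near $\Gamma_0$. In that case $y^{\tau+q}=\hat y^q$ for all $q$, and the assertions follow. ∎

### 4.2 Passage to the limit

**Theorem 4.1.** *Let $s$ be the random homeomorphism of Definition 3.1, and let $f$ satisfy (A1)–(A2).*

*(a) For every $y^0\in\mathbb R^n$, almost surely the method (2) succeeds from $x^0=s^{-1}(y^0)$.*

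*(b) Almost surely, the method (2) succeeds from almost every $x^0\in\mathbb R^n$.*

*Proof.* (a) Condition on $\psi$ and stages $1,\dots,i$, and suppose that the event in Proposition 4.1 occurs. Put $\Gamma:=\{z,y^0,y^1,\dots\}$.

For $l>i$ we have $T_i\le\log_2T_l$. So, by (11), $\Gamma$ is covered by $C(\log T_l)^6$ balls of radius $r_l$. Put $M_l:=T_l^{1/(2n)}$. The later stages are independent of $\Gamma$. Hence the probability that some stage $l>i$ has a marked site within $M_lr_l$ of $\Gamma$ is at most
$$C\sum_{l>i}(\log T_l)^6\,T_l^{-1/2}=o(1).$$

Suppose that there is no such site, and let $y\in\Gamma$. For $l>i$, the map $h_l$ is the identity on $B(y,M_lr_l/2)$ and moves points by at most $4nr_l$. Thus
$$\|h_l(y')-y'\|\le\frac{8n}{M_l}\|y'-y\|\qquad\text{for all }y'.$$
For $L\ge i$, the map $t_L:=\kappa_L^{-1}\circ\kappa=\lim_{l\to\infty}h_{L+1}\circ\dots\circ h_l$ therefore satisfies
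$$\|t_L(y')-y'\|\le\Big(\prod_{l>L}\big(1+8n/M_l\big)-1\Big)\|y'-y\|.$$
The factor in parentheses tends to $0$ as $L\to\infty$. For each $L$, we also have $t_i=t_L$ near $y$. It follows that $t_i(y)=y$ and that $t_i$ is differentiable at $y$, with derivative $I$.

So $\phi=\phi_i\circ t_i$ has the same values and derivatives as $\phi_i$ on $\Gamma$, and (3) generates the same sequence for both maps. Since $\phi_i$ is bi-Lipschitz, $x^k=\phi_i(y^k)$ converges quadratically to $\phi_i(z)\in Z$. By Remark 2.1, the method succeeds.

The probability of success is thus at least $1-o(1)$. It does not depend on $i$, so it equals one.

(b) By (a) and Fubini's theorem, almost surely the set $E$ of unsuccessful points $y^0$ is null. It remains to show that $\phi(E)$ is null.

Let $W_i$ be the set of points at distance at least $2nr_l$ from all marked sites of stage $l$, for every $l>i$. Then $\phi=\phi_i$ on $W_i$. For each fixed $x$, independence gives
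$$\mathbb P\big(\phi_i^{-1}(x)\notin W_i\big)\le C\sum_{l>i}1/T_l=o(1).$$
Hence almost surely $\bigcup_i\phi_i(W_i)$ has full measure. Since $\phi$ is injective, $\phi(E)\cap\phi_i(W_i)\subset\phi_i(E)$. The latter set is null because $\phi_i$ is Lipschitz. ∎

We can now state the main result.

**Theorem 4.2.** *Let $n\ge2$ and $\varepsilon>0$. There is a homeomorphism $s$ of $\mathbb R^n$, differentiable almost everywhere and with $\sup_x\|s(x)-x\|\le\varepsilon$, such that the method (2) converges quadratically to a zero of $f$ from almost every starting point, simultaneously for:*

*(a) almost every $f\in\mathcal P_d$ that has a real zero, for every $d\ge1$;*

*(b) almost every complex polynomial map $\mathbb C^m\to\mathbb C^m$ of degree at most $d$, for every $d\ge1$, if $n=2m$;*

*(c) every polynomial map with rational coefficients that satisfies (A1)–(A2).*

*In fact, almost every realization of the construction in Section 3 has these properties.*

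*Proof.* We may assume $\varepsilon\le1$. Differentiability and convergence can be expressed through countably many inequalities. So success is a jointly measurable condition on the random data, the coefficients of $f$, and $x^0$.

For each $d$, statements (a) and (b) hold almost surely by Remark 2.2, Theorem 4.1(b) and Fubini's theorem. For each map in (c), Theorem 4.1(b) applies directly. These are countably many events of probability one, so they hold simultaneously. Finally, success from $x^0$ includes differentiability of $s$ at $x^0$. ∎

## 5 Limits on the Smoothness of the Generalizing Function

The maps $\phi_i^{-1}$ are $\mathcal C^2$ diffeomorphisms, so they meet the smoothness assumptions of [2]. Proposition 4.1 and dominated convergence show that they make the failure probability arbitrarily small, for any fixed probability distribution of points $y^0$ and polynomial maps satisfying (A1)–(A2). The next theorem shows that no such map can make the set of failures null.

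**Theorem 5.1.** *Let $s$ be a homeomorphism of $\mathbb R^n$ that has an invertible derivative at every point of some nonempty open set. Then for every $d\ge3$ there is a nonempty open set of pairs $(f,x^0)\in\mathcal P_d\times\mathbb R^n$ such that $f$ has a real zero and the sequence (2) does not converge.*

*Proof.* On the given open set, $J_s$ is a pointwise limit of continuous difference quotients. By Baire's theorem it is continuous at some point $a$. Put
$$s_t(x):=[J_s(a)]^{-1}\,\frac{s(a+tx)-s(a)}t .$$
As $t\downarrow0$, we have $s_t\to\mathrm{id}$, $s_t^{-1}\to\mathrm{id}$ and $J_{s_t}\to I$, uniformly on compact sets.

Let $f_0(x):=(x_1^3-2x_1+2,x_2,\dots,x_n)$. Its classical Newton map $\mathcal N$ interchanges $0$ and $p:=(1,0,\dots,0)$, and $J_{\mathcal N}(0)=0$. Choose $\rho\in(0,1/8)$ such that
$$\mathcal N(B[0,\rho])\subset B(p,1/8),\qquad \mathcal N^2(B[0,\rho])\subset B(0,\rho/2).$$
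The Jacobian of $f_0$ is invertible on $B[0,1/8]\cup B[p,1/8]$. Hence, for a small fixed $t$ and all $f\in\mathcal P_d$ near $f_0$, the iteration (2) for $(f,s_t)$, started in $B(0,\rho)$, alternates between $B(0,\rho)$ and $B(p,1/8)$. Each such $f$ has a real zero, because $f_0$ has a nonsingular one.

The substitution $x\mapsto a+tx$ conjugates this iteration to the one for $f((\cdot-a)/t)$ and $s$. It acts on $\mathcal P_d$ as a linear automorphism, so the resulting set of pairs is open. ∎

## 6 Conclusion and Discussion

We have shown that one generalizing function, chosen before the system is known, gives the method (2) almost global and quadratic convergence for almost all solvable polynomial maps of all degrees. Theorem 4.1 and Remark 2.3 extend the almost sure convergence to any analytic system whose zeros are nonsingular, once a ball containing a zero is known. For the parametrized systems $f(x,p)=0$ discussed in [2], Fubini's theorem shows that almost every realization of $s$ serves almost every parameter $p$ for which (A1)–(A2) hold.

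These results concern exact arithmetic. The scales $r_i$ lie far below machine precision, and we claim no useful bound on the number of iterations before quadratic convergence begins. Matching $s$ to the structure of $f$, as in the experiments of [2], therefore remains relevant to speed.

Two questions are left open. One is whether a universal $s$ can have moderate expected running time on a natural class of systems. The other is whether a single $s$ can serve every system satisfying (A1)–(A2), with no exceptional null set of systems.
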